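# Learning from biased positive-unlabeled data via unfolding: a polynomial-time reduction for smooth nonlinear posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

In positive-unlabeled (PU) learning, a classifier that separates labeled from unlabeled examples estimates the class posterior multiplied by an unknown propensity score. When the propensity is a non-monotone function of the posterior, even a perfect classifier of this kind can rank examples incorrectly. Teisseyre et al. (2025) address this for linear models with elliptical features and leave nonlinear models open.

We give a reduction that computes the posterior ranking from two ordinary probabilistic classifiers, used as black boxes. Its running time is polynomial in the dimension, the inverse error and a regularity parameter. It needs both classifiers to have inverse-polynomially small error, and the cost of training them is not counted. No parametric model is assumed. We require a smooth posterior score without ridges, a smooth and rarely flat labeling link, a regular feature density with a Poincaré inequality, and labeled examples that rank above average.

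We then study the decision threshold. The median of the ranking attains half of the optimal gain in balanced accuracy, and no method can guarantee more if label probabilities are bounded away from one. For a logistic posterior whose classes are well connected and well separated, a threshold chosen from feature vectors alone has error within an explicit factor of the Bayes error.

## 1 INTRODUCTION

A PU learner must build a binary classifier from some confirmed positives and a pool of examples whose class is unknown (Bekker and Davis, 2020). A registry of laboratory-confirmed diagnoses is an example. Patients who look healthy are seldom tested, and patients with unmistakable symptoms are often treated without a test. The chance of entering the registry therefore first rises and then falls with the probability of being ill.

Teisseyre et al. (2025) capture such mechanisms with the *Function of Posterior* (FOP) assumption, under which the propensity is an arbitrary function of the class posterior. They train a *non-traditional classifier* (NTC), which predicts whether an example is labeled, and then threshold its score. For a linear model with elliptical features, they prove that the NTC's coefficient vector is a multiple of the Bayes-optimal one. They propose an extension to deep networks as future work.

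This extension cannot hold for the NTC's output itself. A sufficiently expressive NTC converges to the probability of being labeled. In the registry, that probability is low for the healthiest patients and also for the sickest. Increasing the NTC's accuracy does not remove the problem, because its target is a folded copy of the posterior.

We show that the folds can be removed efficiently in high dimension. We make three contributions.

1. **A reduction from ranking to supervised learning (Theorem 3.2).** Under the smoothness, nondegeneracy, connectivity and orientation conditions of Assumption 3.1, we compute the posterior quantile of an example in polynomial time from two sufficiently accurate classifiers. One is the NTC. The other is trained on feature vectors alone and is unnecessary if the feature density is known. Both may be deep networks.
2. **The best threshold guarantee under these conditions (Theorem 3.3).** The median attains half of the optimal gain in balanced accuracy. This is unimprovable when label probabilities are bounded away from one. The mutual information criterion of Teisseyre et al. selects a median.
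3. **A threshold that exploits clusters (Theorem 3.4).** For a logistic posterior with well-connected classes and small Bayes error, we compute a threshold whose error is within an explicit factor of the Bayes error. Only a lower bound on the class proportions is needed.

The results are theoretical, and the polynomials have large degree.

## 2 PRELIMINARIES

An example has features $X\in\mathbb R^d$, a hidden class $Y\in\{0,1\}$ and an observed indicator $S\le Y$. The learner sees independent copies of $(X,S)$. Write

$$\eta(x)=P(Y{=}1|x),\qquad e(x)=P(S{=}1|x,Y{=}1),\qquad s(x)=P(S{=}1|x)=e(x)\eta(x),$$

and let $\pi=P(Y{=}1)$. An NTC is an estimate $\hat s:\mathbb R^d\to[0,1]$ of $s$.

FOP states that $e=g\circ\eta$ for some function $g$ with values in $[0,1]$. If $\eta=f\circ F$ for a real score $F$ and a strictly increasing $f$, then

$$s=h\circ F,\qquad h(t)=g(f(t))f(t).\tag{1}$$

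We call $h$ the *labeling link*. The Invariance of Order assumption (Kato et al., 2019) requires $h$ to be increasing. We allow it to have many turning points.

Our target is the *posterior quantile*

$$q(x)=P(\eta(X)\le\eta(x)).$$

Under the assumptions below, $q(X)$ is uniform on $[0,1]$ and $q$ orders examples exactly as $\eta$ does. The Bayes rules for accuracy and for balanced accuracy are therefore thresholds on $q$.

A distribution satisfies a *Poincaré inequality* with constant $C$ if $\operatorname{Var}\phi(X)\le C\,\mathbb E\|\nabla\phi(X)\|^2$ for all bounded smooth $\phi$ with bounded gradient. This says that the distribution has no narrow bottleneck.

## 3 UNFOLDING THE NTC FOR BAYES-OPTIMAL RANKING

Define the *unfolded score*

$$u(x)=\int_0^{F(x)}|h'(t)|\,dt.$$

It increases with the posterior, and

$$\nabla u=\chi\,\nabla s,\qquad \chi(x)=\operatorname{sign}h'(F(x)).\tag{2}$$

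The NTC thus determines $\nabla u$ up to a sign at each point. The sign changes at the turning points of $h$, where $\nabla s$ reverses direction while $\nabla F$ hardly changes. We can therefore integrate (2) along a path by flipping a sign at every reversal.

Three difficulties remain in high dimension. The NTC is accurate only on typical points, so the path must stay within an unknown distribution. We have no efficient way to join two given examples by such a path. Finally, separate paths start with unrelated signs. We learn a random walk to address the first difficulty. For the other two, we compare each example with the endpoints of its own walks and use the NTC's values there to fix the sign.

### 3.1 Assumptions

**Assumption 3.1.** For known $a\in(0,1]$ and $M\ge2$, with $k=2+a$:

1. $\eta=f\circ F$, where $f:\mathbb R\to[0,1]$ is strictly increasing and $\nabla F$ is $M$-Lipschitz with $\|\nabla F\|\le M$.
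2. FOP holds, and $h'$ is $M$-Lipschitz with $|h'|\le M$.
3. $\mathbb E\|\nabla F(X)\|^{-k}\le M$ and $\mathbb E|h'(F(X))|^{-a}\le M$.
4. $X$ has a positive $C^1$ density $p$ with $\mathbb E\|\nabla\log p(X)\|^{k}\le M$, and satisfies a Poincaré inequality with constant $M$.
5. $\operatorname{Cov}(S,q(X))\ge1/M$.

Conditions (1) and (2) ask only for smoothness. They cover, for instance, a score computed by a tanh network.

The first part of (3) excludes ridges of $F$. Some such condition is unavoidable: every function of $\sqrt{1+x_1^2}$ is also a function of $x_1$, and these two scores rank examples differently. The condition holds for nonconstant linear scores. For $d\ge3$ and $a<1$, it also holds after a small random linear term is added to any score.[^1] The second part of (3) says that the link is rarely flat.

[^1]: For $w\sim N(0,\sigma^2I)$ and any $z$, considering three coordinates gives $P(\|z+w\|\le r)\le(r/\sigma)^3$. Hence $\mathbb E\|z+w\|^{-k}\le3\sigma^{-k}/(1-a)$. Now take $z=\nabla F(X)$ and apply Markov's inequality over $w$.

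Condition (4) replaces ellipticity. It holds with $M$ polynomial in $d$ for any isotropic log-concave distribution smoothed by Gaussian noise of inverse-polynomial variance (see Klartag, 2023, for the Poincaré constant). It also holds for Gaussian mixtures with a common covariance, where $M$ depends on their overlap. It does not cover every elliptical distribution, since it excludes heavy tails and bounded supports.

Condition (5) says that labeled examples lie in the upper half of the ranking on average. Some information about orientation is necessary. If $\sup h<1$, the same PU distribution arises from the score $-F$ and a posterior with values above $\sup h$. The linear theorem of Teisseyre et al. likewise leaves the sign of its multiplier undetermined.

As an example, take standard Gaussian features, $F(x)=x_1+\sin x_2$ and logistic $f$. Let $e=\tfrac12f(-F/2)$, which is the nonlinear version of mechanism S4 of Teisseyre et al. All five conditions hold with $a=1/2$. For (5), note that $F(X)$ is symmetric and $h(t)/h(-t)=\exp(t/2)$. Here $s$ tends to zero for both the surest negatives and the surest positives.

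### 3.2 Ranking Recovery

The second classifier solves an artificial task. Draw a feature vector $X$ and independent noise $\xi\sim N(0,\rho^2I)$. Present the pair $(X,X+\xi)$ in random order, and ask whether the second member is the original. The conditional probability of "yes" is

$$b(x,x')=\frac{p(x')}{p(x)+p(x')}.$$

A *pair classifier* is an estimate $\hat b$ of $b$ with values in $[0,1]$. A random walk that accepts Gaussian proposals with probability $b/2$ leaves the distribution of $X$ unchanged.

For a target error $\varepsilon$, set

$$\lambda=\rho^{6/a},\qquad m=\lceil\rho^{-2-a/2}\rceil,\qquad R=\lceil(4M/\varepsilon)^2\rceil.$$

Let $G(x)$ be the finite-difference gradient of the NTC, with coordinates $(\hat s(x+\lambda\mathbf e_j)-\hat s(x))/\lambda$.

**Algorithm 1** `Unfold`

**Given:** a query $x$ and classifiers $\hat s,\hat b$. **Compute:** an estimate $\hat q(x)$.

1. For $j=1,\dots,2R$, independently:
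   - Set $z\leftarrow x$, $\omega\leftarrow1$ and $W_j\leftarrow0$.
   - Repeat $m$ times:
     - Draw $\xi\sim N(0,\rho^2I)$. Set $z'\leftarrow z+\xi$ with probability $\hat b(z,z+\xi)/2$, and $z'\leftarrow z$ otherwise.
     - Set $W_j\leftarrow W_j+\omega\,(\hat s(z')-\hat s(z))$.
     - If $G(z)^TG(z')<0$, set $\omega\leftarrow-\omega$.
     - Set $z\leftarrow z'$.
   - Set $Z_j\leftarrow\hat s(z)$.
2. Set $o\leftarrow\operatorname{sign}\sum_{j=1}^R\operatorname{sign}(W_j-W_{R+j})\,Z_j$.
3. Return the fraction of indices $j\le R$ with $oW_j<0$.

**Theorem 3.2.** *There is a constant $c$, depending only on $a$, with the following property. Suppose Assumption 3.1 holds and $\varepsilon\in(0,1)$. Put*

$$\rho=\Big(\frac{\varepsilon}{2dM}\Big)^{c},\qquad\delta=\rho^{3+12/a}.$$

*Suppose that $\hat s$ and $\hat b$ satisfy*

$$\mathbb E|\hat s-s|\le\delta,\qquad\mathbb E|\hat b-b|\le\delta$$

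*under their respective training distributions. Then Algorithm 1 satisfies*

$$\mathbb E|\hat q(X)-q(X)|\le\varepsilon,$$

*where the expectation includes its internal randomness. Each query takes $\operatorname{poly}(d,M,1/\varepsilon)$ arithmetic operations and classifier evaluations.*

The proof is in Appendix A. The walk needs about $\rho^{-2}$ steps to forget its starting point, while each step contributes only about $\rho^{2+a}$ to the error. The classifiers need not be smooth or proper, and their gradients need not be accurate. Any learning guarantee that reaches error $\delta$ on the two supervised tasks gives a guarantee for PU ranking.

Since $q(X)$ is uniform, Markov's inequality gives two consequences. Two independent examples are ordered incorrectly with probability at most $4\sqrt\varepsilon$. Also, for each $\tau$, the rules $\hat q\ge\tau$ and $q\ge\tau$ disagree with probability at most $3\sqrt\varepsilon$. In particular, fitting $\tau$ on $O(1/\varepsilon)$ fully labeled examples gives the Bayes error up to $O(\sqrt\varepsilon)$, in any dimension.

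### 3.3 Threshold Calibration

We now consider choosing $\tau$ without true labels. For a possibly randomized classifier $\phi:\mathbb R^d\to[0,1]$, define its *gain* as twice its balanced accuracy minus one:

$$\operatorname{gain}(\phi)=\mathbb E[\phi(X)|Y{=}1]-\mathbb E[\phi(X)|Y{=}0].$$

Let $\operatorname{gain}^*$ be the largest possible gain.

**Theorem 3.3.** *Under Assumption 3.1:*

*(a) The rule $q\ge\tau$ has gain at least $\min(\tau,1-\tau)\operatorname{gain}^*$. In particular, the median attains $\operatorname{gain}^*/2$.*

*(b) Let $Z$ be a strictly increasing function of $\eta(X)$. Conditionally on $S=0$, the mutual information between $Z$ and $\mathbb 1[Z\ge\tau]$ is maximized at the median of $Z$. This threshold has gain at least $\tfrac12P(S{=}0)\operatorname{gain}^*$.*

*(c) Suppose $\sup h<1$ and $\beta>0$. There are two posteriors that satisfy Assumption 3.1 and give the observed PU distribution, such that every classifier has gain at most $(\tfrac12+\beta)\operatorname{gain}^*$ under at least one of them.*

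The proof is in Appendix B. Part (b) describes the population objective of the calibration method of Teisseyre et al. That objective is nearly optimal in the worst case when labels are rare, but it does not depend on whether the scores form clusters.

Their results agree with this. If $\pi\le1/2$, a rule that accepts half of the examples has balanced accuracy at most $\frac12+\frac1{4(1-\pi)}$. This bound is $0.760$ for Isolet and $0.791$ for Segment, and their Table 6 reports $0.757$ and $0.791$.

To exploit clusters, we measure how stable a prediction is under feature noise:

$$\mathcal D_r(\psi)=\mathbb E\big(\psi(X+\xi)-\psi(X)\big)^2,\qquad\xi\sim N(0,r^2I).$$

We minimize $\mathcal D_r$ over nondecreasing step functions of $\hat q$ that equal $0$ at the bottom of the ranking and $1$ at the top. We then threshold the minimizer at $1/2$. Let $\operatorname{err}^*$ denote the Bayes error.

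**Theorem 3.4.** *In addition to Assumption 3.1, suppose that:*

1. *$f$ is the logistic function and $\|\nabla F\|\le L\le M$.*
2. *Each class-conditional distribution satisfies a Poincaré inequality with constant $C_0\le M$.*
3. *$\pi\in[\pi_0,1-\pi_0]$, where $1/\pi_0\le M$ is a known integer.*
4. *$\max(1,C_0L^2)\operatorname{err}^*\le\pi_0/400$.*

*Let $\varepsilon\in(0,1)$, and run Algorithm 1 with a suitable target error $1/\operatorname{poly}(d,M,1/\varepsilon)$, using classifiers as in Theorem 3.2. From polynomially many feature vectors, one can compute in polynomial time a threshold on $\hat q$ that, with probability at least $0.9$, has classification error at most*

$$64\,C_0L^2\operatorname{err}^*+\varepsilon.$$

The proof is in Appendix C. The approximation factor has no explicit dependence on the dimension or the propensity.

## 4 RELATED WORK

The closest work is that of Teisseyre et al. (2025), who introduce FOP and apply the link-violation theorem of Li and Duan (1989). Their guarantee needs a linear score and elliptical features. It is vacuous when its multiplier is zero, and it does not cover the threshold. Other PU methods allow nonlinear models but require a monotone link (He et al., 2018; Kato et al., 2019; Gerych et al., 2022), information about the propensity (Bekker et al., 2019; Coudray et al., 2023), or confidence information (Kumagai et al., 2026).

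Equation (1) is also a regression model with an unknown link. For linear $F$, the Isotron handles monotone Lipschitz links under arbitrary bounded distributions (Kakade et al., 2011). Non-monotone links are well understood for Gaussian features (Damian et al., 2024). In that setting, regularized deep networks align their first layer with the index (Tsikouras et al., 2025).

For nonlinear $F$, Horowitz and Mammen (2007) assume additive structure, and Juditsky et al. (2009) estimate the composite function. Wu and Maggioni (2024, 2026) avoid the curse of dimensionality when the inner function is tied to a curve or a low-dimensional manifold. Their later paper allows non-monotone links. Bigoni et al. (2022) learn nonlinear features by aligning gradients. We know of no earlier polynomial-time black-box reduction that recovers the order of a general smooth inner function.

Several ingredients come from other areas:

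- Propagating the orientation of normal vectors is standard in geometry processing (Hoppe et al., 1992; Singer and Wu, 2011). Grohs and Rathmair (2019) relate the stability of phase recovery to isoperimetry.
- The acceptance rule is due to Barker (1965), and the pair task is conditional noise-contrastive estimation (Ceylan and Gutmann, 2018). Neklyudov et al. (2019) use learned discriminators in acceptance rules.
- Our mixing argument uses a weak Poincaré inequality in the sense of Röckner and Wang (2001).
- Ver Steeg et al. (2014) observed that mutual information clustering degenerates to equal-sized groups, which is the phenomenon in Theorem 3.3(b).
- Theorem 3.4 adapts harmonic label propagation (Zhu et al., 2003) and the connectivity analysis of HaoChen et al. (2021) to a one-dimensional score.

## 5 CONCLUSION

Under Assumption 3.1, ranking from biased PU data reduces in polynomial time to training two ordinary classifiers, even when the posterior is nonlinear and the labeling link is not monotone. The median threshold then gives half of the optimal gain, and cluster structure can give much more.

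The reduction does not make training the classifiers easy, and we have not tested it empirically. It also leaves out discrete features, nonsmooth posteriors and links that are flat on a whole interval. Lowering the accuracy required of the classifiers is the main step toward a practical method.

## References

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 1965.

J. Bekker and J. Davis. Learning from positive and unlabeled data: a survey. *Machine Learning*, 2020.

J. Bekker, P. Robberechts, and J. Davis. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

D. Bigoni, Y. Marzouk, C. Prieur, and O. Zahm. Nonlinear dimension reduction for surrogate modeling using gradient information. *Information and Inference*, 2022.

C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

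O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for positive-unlabeled learning under the selected at random assumption. *JMLR*, 2023.

A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

W. Gerych, T. Hartvigsen, L. Buquicchio, E. Agu, and E. Rundensteiner. Recovering the propensity score from biased positive unlabeled data. *AAAI*, 2022.

P. Grohs and M. Rathmair. Stable Gabor phase retrieval and spectral clustering. *Communications on Pure and Applied Mathematics*, 2019.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

F. He, T. Liu, G. I. Webb, and D. Tao. Instance-dependent PU learning by Bayesian optimal relabeling. arXiv:1808.02180, 2018.

H. Hoppe, T. DeRose, T. Duchamp, J. McDonald, and W. Stuetzle. Surface reconstruction from unorganized points. *SIGGRAPH*, 1992.

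J. L. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics*, 2007.

A. B. Juditsky, O. V. Lepski, and A. B. Tsybakov. Nonparametric estimation of composite functions. *Annals of Statistics*, 2009.

S. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

M. Kato, T. Teshima, and J. Honda. Learning from positive and unlabeled data with a selection bias. *ICLR*, 2019.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

A. Kumagai, T. Iwata, H. Takahashi, T. Nishiyama, K. Adachi, and Y. Fujiwara. AUC maximization from biased positive-unlabeled data with confidence. arXiv:2609.10928, 2026.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 1989.

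K. Neklyudov, E. Egorov, and D. Vetrov. The implicit Metropolis-Hastings algorithm. *NeurIPS*, 2019.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 2001.

A. Singer and H.-T. Wu. Orientability and diffusion maps. *Applied and Computational Harmonic Analysis*, 2011.

P. Teisseyre, T. Martens, J. Bekker, and J. Davis. Learning from biased positive-unlabeled data via threshold calibration. *AISTATS*, 2025.

N. Tsikouras, Y. Pantis, I. Mitliagkas, and C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv preprint, 2025.

G. Ver Steeg, A. Galstyan, F. Sha, and S. DeDeo. Demystifying information-theoretic clustering. *ICML*, 2014.

Y. Wu and M. Maggioni. Conditional regression for the nonlinear single-variable model. arXiv:2411.09686, 2024.

Y. Wu and M. Maggioni. The manifold-index model: provably and efficiently avoiding the statistical and computational curse of dimensionality. arXiv:2611.20275, 2026.

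X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

# Supplementary Materials

## A Proof of Theorem 3.2

The symbols $\lesssim$ and $O^*(\cdot)$ hide a factor $(2dM)^C$, where $C$ is an absolute constant. We take $\rho<1/M$. For $\xi\sim N(0,\rho^2I)$ and $0\le j\le4$, we have $\mathbb E\|\xi\|^j\lesssim\rho^j$.

By conditions (1) and (2), both $\nabla s=h'(F)\nabla F$ and $\nabla u=|h'(F)|\nabla F$ are bounded by $M^2$ and are $2M^3$-Lipschitz.

The range of $F$ is an interval. Since $p>0$, each of its nonempty open subintervals has positive probability. By (3), $h'$ cannot vanish throughout such a subinterval. Hence $u$, $F$, $\eta$ and $q$ induce the same order on $\mathbb R^d$.

### A.1 Shifts and small gradients

**Lemma A.1.** *For every $v\in\mathbb R^d$,*

$$P\big(p(X+v)<p(X)/2\big)\le M(2\|v\|)^k.$$

*Consequently, every measurable $\phi:\mathbb R^d\to[0,1]$ satisfies $\mathbb E\phi(X+v)\le2\mathbb E\phi(X)+M(2\|v\|)^k$.*

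*Proof.* Let $w=p^{1/k}$. Integrating $\nabla w$ along segments and applying Jensen's inequality gives

$$\int|w(x+v)-w(x)|^kdx\le\|v\|^k\int\|\nabla w\|^k\le M(\|v\|/k)^k.$$

Where $p(x+v)<p(x)/2$, we have $w(x)-w(x+v)\ge(1-2^{-1/k})w(x)\ge w(x)/(2k)$. This proves the first claim. Elsewhere $p(x)\le2p(x+v)$, which proves the second. □

**Lemma A.2.** *For all $\theta,\zeta>0$,*

$$P(\|\nabla s(X)\|<\theta)\le2M\theta^{a/2},\qquad\sup_yP(|u(X)-y|\le\zeta)\lesssim\zeta^{a/6}.$$

*In particular, $q(X)$ is uniform on $[0,1]$.*

*Proof.* We may assume $\theta,\zeta\le1$. If $\|\nabla s\|<\theta$, then $\|\nabla F\|<\sqrt\theta$ or $|h'(F)|<\sqrt\theta$. Condition (3) and Markov's inequality give the first bound.

Let $\varphi(t)$ be $t-y$ clipped to $[-\zeta,\zeta]$. The field $\varphi(u)\nabla u$ is bounded and Lipschitz, and $\nabla p$ is integrable. Integration by parts gives

$$\mathbb E\big[\mathbb 1[|u-y|\le\zeta]\,\|\nabla u\|^2\big]=-\mathbb E\big[\varphi(u)\,(\Delta u+\nabla u^T\nabla\log p)\big]\lesssim\zeta.$$

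Since $\|\nabla u\|=\|\nabla s\|$, it follows that $P(|u-y|\le\zeta)\lesssim\theta^{a/2}+\zeta/\theta^2$. Take $\theta=\zeta^{1/3}$. The bound also shows that $u(X)$ has no atoms, so $q(X)$ is uniform. □

### A.2 Mixing of the ideal walk

The *ideal walk* $X_0,X_1,\dots$ uses $b$ in place of $\hat b$. Let $Q$ be its transition operator. Since $p(x)b(x,x')$ is symmetric, $Q$ is reversible with respect to $p$. The walk stays put with probability at least $1/2$, so the spectrum of $Q$ lies in $[0,1]$.

Define

$$\kappa(x)=\sup_{\tau\in[0,1]}\big|P(q(X_m)\le\tau\mid X_0=x)-\tau\big|.$$

**Lemma A.3.** *Every measurable $\phi:\mathbb R^d\to[0,1]$ satisfies $\operatorname{Var}(Q^m\phi(X))\lesssim\rho^{a/2}$. Moreover, $\mathbb E\kappa(X)\lesssim\rho^{a/8}$.*

*Proof.* For measurable $\psi:\mathbb R^d\to[0,1]$, let $\bar\psi(x)=\mathbb E\psi(x+\xi)$. Then

$$\nabla\bar\psi(x)=\rho^{-2}\,\mathbb E\big[\xi\,(\psi(x+\xi)-\psi(x))\big].$$

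Cauchy–Schwarz in each unit direction gives $\mathbb E\|\nabla\bar\psi(X)\|^2\le\rho^{-2}\mathcal D_\rho(\psi)$. Jensen's inequality gives $\mathbb E(\bar\psi(X)-\psi(X))^2\le\mathcal D_\rho(\psi)$. Thus any distribution with Poincaré constant $C$ satisfies

$$\operatorname{Var}\psi(X)\le2(C\rho^{-2}+1)\,\mathcal D_\rho(\psi).\tag{3}$$

The Dirichlet form of the walk is

$$\mathcal E(\psi)=\langle\psi,(I-Q)\psi\rangle=\tfrac14\mathbb E\big[b(X,X+\xi)\,(\psi(X+\xi)-\psi(X))^2\big].$$

We have $b(X,X+\xi)\ge1/3$ unless $p(X+\xi)<p(X)/2$. For $\psi=Q^m\phi$, therefore,

$$\mathcal D_\rho(\psi)\overset{\text{(i)}}{\le}12\,\mathcal E(\psi)+O^*(\rho^k)\overset{\text{(ii)}}{\le}\frac6m+O^*(\rho^k).$$

Inequality (i) uses Lemma A.1. Inequality (ii) uses the spectral theorem and the bound $t^{2m}(1-t)\le1/(2m)$ on $[0,1]$. Substituting into (3) proves the first claim, because $1/m\le\rho^{2+a/2}$.

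If a distribution function on $[0,1]$ differs from the uniform one by $t$ at some point, monotonicity forces an area of at least $t^2/2$ between them. Hence

$$\tfrac12\mathbb E\kappa(X)^2\le\int_0^1\mathbb E\big|Q^m\mathbb 1[q\le\tau](X)-\tau\big|\,d\tau\lesssim\rho^{a/4}.$$

The second claim follows by Jensen's inequality. □

### A.3 Accuracy of one walk

Couple one walk of Algorithm 1 with an ideal walk, using the same start $X_0\sim p$, the same proposals and the same uniform variables for acceptance. Let $(W,Z)$ be the algorithm's output for this walk. Put $\zeta=\rho^{a/4}$.

**Lemma A.4.** *Except with probability $O^*(\rho^{a/4})$,*

$$\big|W-\chi(X_0)\,(u(X_m)-u(X_0))\big|\le\zeta,\qquad|Z-s(X_m)|\le\lambda^2.$$

*Proof.* Each $X_i$ has density $p$ and is independent of its proposal $\xi_i$.

*The two walks agree.* The law of $(X_i,X_i+\xi_i)$ has weight $1/2$ in the training distribution of $\hat b$. So $\mathbb E|\hat b-b|\le2\delta$ under this law. Each step causes a first disagreement with probability at most $\delta$, and the walks agree throughout except with probability $m\delta$.

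*The gradients are reliable.* Call $x$ *reliable* if

- $|\hat s-s|\le\lambda^2$ at $x$ and at every $x+\lambda\mathbf e_j$, and
- $\|\nabla s(x)\|\ge15\sqrt d\,M^3\lambda$.

By Markov's inequality, $P(|\hat s(X)-s(X)|>\lambda^2)\le\delta/\lambda^2=\rho^3$. Lemmas A.1 and A.2, with $\lambda^{a/2}=\rho^3$, then show that $X$ is unreliable with probability $O^*(\rho^3)$.

At a reliable point,

$$\|G-\nabla s\|\le\sqrt d\,(M^3+2)\lambda\le\|\nabla s\|/5.$$

So the angle between $\chi G$ and $\nabla F$ is less than $12^\circ$.

*The signs are correct.* Call step $i$ *straight* if $\|\nabla F(X_i)\|>2M\|\xi_i\|$. By condition (3), a step fails to be straight with probability at most $M\,\mathbb E(2M\|\xi_i\|)^k\lesssim\rho^k$.

Across a straight step, $\nabla F$ changes by less than half its norm, so it turns by at most $30^\circ$. If both ends are also reliable, the angle between $\chi(X_i)G(X_i)$ and $\chi(X_{i+1})G(X_{i+1})$ is less than $54^\circ$. Hence

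$$\operatorname{sign}\big(G(X_i)^TG(X_{i+1})\big)=\chi(X_i)\chi(X_{i+1}).$$

Except with probability $O^*(m\rho^k)$, the walks agree, all points are reliable and all steps are straight. On this event, the running sign used in step $i$ is $\chi(X_0)\chi(X_i)$, and $|Z-s(X_m)|\le\lambda^2$. Moreover,

$$\big|W-\chi(X_0)(u(X_m)-u(X_0))\big|\le2m\lambda^2+\sum_{i<m}T_i,\tag{4}$$

where

$$T_i=\Big|\int_{F(X_i)}^{F(X_{i+1})}\big(\chi(X_i)h'(t)-|h'(t)|\big)\,dt\Big|.$$

*The integration error is small.* The term $T_i$ vanishes unless $h'$ has a zero on the interval of integration, whose length is at most $M\|\xi_i\|$. If it has a zero, then $|h'|\le M^2\|\xi_i\|$ on the whole interval, so $T_i\le2M^3\|\xi_i\|^2$. Given $\xi_i$, condition (3) bounds the probability of $|h'(F(X_i))|\le M^2\|\xi_i\|$ by $M(M^2\|\xi_i\|)^a$. Hence $\mathbb ET_i\lesssim\rho^{k}$.

The right side of (4) therefore has expectation $O^*(m\rho^k)=O^*(\rho^{a/2})$. Markov's inequality at level $\zeta$ completes the proof. □

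### A.4 Combining the walks

*Proof of Theorem 3.2.* Let $\nu=\rho^{a^2/24}$. The error probabilities and expected deviations in Lemmas A.3 and A.4 are all $O^*(\nu)$, and $\zeta^{a/6}=\nu$.

Let $E_1,\dots,E_{2R}$ be the endpoints of the ideal walks from $X$. They are independent and identically distributed given $X$. Let $\mathcal G$ be the event that Lemma A.4's conclusion holds for every walk and that, for all $j\le R$,

$$|u(E_j)-u(X)|>2\zeta,\qquad|u(E_j)-u(E_{R+j})|>2\zeta.$$

By Lemma A.2, an interval of length $4\zeta$ for $u$ corresponds to an interval of length $O^*(\nu)$ for $q$. Given $X$ and the other endpoints, an endpoint falls in such an interval with probability at most $O^*(\nu)+2\kappa(X)$. A union bound gives $P(\mathcal G^c)\lesssim R\nu$.

On $\mathcal G$, for all $j\le R$,

$$\operatorname{sign}W_j=\chi(X)\operatorname{sign}(q(E_j)-q(X)),$$

$$\operatorname{sign}(W_j-W_{R+j})=\chi(X)\operatorname{sign}(q(E_j)-q(E_{R+j})).$$

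*Orientation.* Define

$$A=\frac1R\sum_{j\le R}\operatorname{sign}\big(q(E_j)-q(E_{R+j})\big)\,s(E_j),\qquad\phi_0=s\,(2q-1).$$

By condition (5), $\mathbb E\phi_0(X)=2\operatorname{Cov}(S,q(X))\ge2/M$. Averaging first over $E_{R+j}$ gives

$$\big|\mathbb E[A|X]-Q^m\phi_0(X)\big|\le2\kappa(X).$$

Also $\operatorname{Var}(A|X)\le1/R$. Applying Lemma A.3 to $(1+\phi_0)/2$ yields

$$\mathbb E\big|A-\mathbb E\phi_0(X)\big|\le R^{-1/2}+O^*(\nu).$$

Hence $P(A\le1/M)\le MR^{-1/2}+O^*(\nu)$.

On $\mathcal G$, the sum in line 2 of the algorithm, divided by $R$, is within $\lambda^2<1/M$ of $\chi(X)A$. Therefore $o=\chi(X)$ on $\mathcal G\cap\{A>1/M\}$.

*Quantile.* On this event, the algorithm returns

$$\tilde q=\frac1R\sum_{j\le R}\mathbb 1[q(E_j)<q(X)].$$

Since $\mathbb E|\tilde q-q(X)|\le R^{-1/2}+\mathbb E\kappa(X)$, we obtain

$$\mathbb E|\hat q(X)-q(X)|\le(M+1)R^{-1/2}+O^*(R\nu).$$

The first term is at most $\varepsilon/2$ by the choice of $R$. The second is at most $\varepsilon/2$ when $c$ is a sufficiently large absolute constant divided by $a^2$. The algorithm uses $O(Rmd)$ arithmetic operations and classifier evaluations, which is polynomial as claimed. □

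## B Proof of Theorem 3.3

*Proof.* We use the identities

$$\operatorname{gain}(\phi)=\frac{\operatorname{Cov}(\phi,\eta)}{\pi(1-\pi)},\qquad\operatorname{gain}^*=\frac{\mathbb E(\eta-\pi)_+}{\pi(1-\pi)}.$$

(a) Let $\Psi(\tau)=\mathbb E[(\eta-\pi)\mathbb 1[q\ge\tau]]$. Since $\eta$ is an increasing function of the uniform variable $q$, the function $\Psi$ is concave. It vanishes at $0$ and $1$, and its maximum is $\mathbb E(\eta-\pi)_+$. Concavity gives $\Psi(\tau)\ge\min(\tau,1-\tau)\max\Psi$.

(b) The indicator $\mathbb 1[Z\ge\tau]$ is a function of $Z$, so the mutual information equals the entropy of the indicator. This is maximized when $P(Z\ge\tau|S{=}0)=1/2$, which is attainable because $Z$ has no atoms. Each side of this threshold has probability at least $P(S{=}0)/2$. Apply (a).

(c) Fix $\alpha\in(0,1/2)$. Choose $t_1,t_2$ so that $H_i=\{F\ge t_i\}$ has probability $\alpha$ for $i=1$ and $1-\alpha$ for $i=2$. With $\bar h=\sup h$, define

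$$f_i(t)=\bar h+\frac{1-\bar h}{1+\exp(-(t-t_i)/\sigma)}.$$

Each $f_i$ is strictly increasing and satisfies $h\le f_i\le1$. So $g_i(f_i(t))=h(t)/f_i(t)$ defines a valid FOP mechanism. Both models have the same $F$, $h$, $p$ and $q$. They therefore satisfy Assumption 3.1 and give the same PU distribution.

The ratio $\operatorname{gain}(\phi)/\operatorname{gain}^*$ is unchanged by increasing affine transformations of $\eta$. As $\sigma\to0$, the ratio in model $i$ converges, uniformly in $\phi$, to $\operatorname{Cov}(\phi,\mathbb 1_{H_i})/(\alpha(1-\alpha))$. The two limits sum to

$$\frac{\mathbb E[\phi\,(\mathbb 1_{H_1}+\mathbb 1_{H_2}-1)]}{\alpha(1-\alpha)}\le\frac1{1-\alpha}.$$

For small enough $\alpha$ and $\sigma$, one of the two ratios is thus at most $1/2+\beta$. □

## C Proof of Theorem 3.4

*Proof.* Let $r$ be a small inverse polynomial in $d$, $M$ and $1/\varepsilon$, fixed at the end. Let $N\in[r^{-3},2r^{-3}]$ be a multiple of $4/\pi_0$, and divide $[0,1]$ into $N$ equal cells.

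*The procedure.* Run Algorithm 1 with target error $r^6/(20N)$, using one fixed random seed for all queries. With probability at least $0.95$, the resulting function satisfies $\mathbb E|\hat q-q|\le r^6/N$. The variable $q(X)$ lies within $r^3/N$ of an interior cell boundary with probability at most $2r^3$. Hence $\hat q(X)$ and $q(X)$ lie in different cells with probability at most $3r^3$.

Consider the functions $\psi=\varphi\circ\hat q$ where $\varphi$ is nondecreasing, constant on cells, $0$ on the cells below $\pi_0/4$, and $1$ on the cells above $1-\pi_0/4$. The objective $\mathcal D_r(\psi)$ is a convex quadratic form in the $N$ values of $\varphi$. Its coefficients are the probabilities of the $N^2$ cell pairs for $(\hat q(X),\hat q(X+\xi))$.

Polynomially many feature vectors suffice to estimate every coefficient within $r^3/N^2$, with probability at least $0.95$. Convex quadratic programming then gives a feasible $\hat\psi$ whose objective is within $3r^3$ of the minimum. We predict positive when $\hat\psi\ge1/2$, which is a threshold on $\hat q$.

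*A feasible function with small objective.* Let $\psi^*$ be $2\eta-1/2$ clipped to $[0,1]$. It is a nondecreasing function of $q$. Since

$$P(Y{=}1,\eta<3/4)\le3\,\mathbb E\min(\eta,1-\eta)=3\operatorname{err}^*,$$

we have $P(\eta\ge3/4)\ge\pi_0/2$. Similarly, $P(\eta\le1/4)\ge\pi_0/2$. Taking the value of $\psi^*$ at the midpoint of each quantile cell therefore gives a feasible function $\psi_N$.

By monotonicity and the bound on cell disagreements, $\mathbb E|\psi_N-\psi^*|\le4r^3$. By Lemma A.1, the corresponding error at $X+\xi$ is $O^*(r^k)$. Hence $\mathcal D_r(\psi_N)\le\mathcal D_r(\psi^*)+O^*(r^k)$. Furthermore,

$$\mathcal D_r(\psi^*)\overset{\text{(i)}}{\le}4\,\mathcal D_r(\eta)\overset{\text{(ii)}}{\le}8r^2\,\mathbb E\|\nabla\eta\|^2+O^*(r^4)\overset{\text{(iii)}}{\le}2r^2L^2\operatorname{err}^*+O^*(r^4).$$

Inequality (i) holds because $\psi^*$ is a $2$-Lipschitz function of $\eta$. Inequality (ii) uses a Taylor expansion and the fact that $\nabla\eta$ is $M^2$-Lipschitz. Inequality (iii) uses $\|\nabla\eta\|^2\le L^2\eta^2(1-\eta)^2\le\frac14L^2\min(\eta,1-\eta)$.

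It follows that $\mathcal D_r(\hat\psi)\le2r^2L^2\operatorname{err}^*+O^*(r^k)$.

*From stability to classification.* Let $\mu_y=\mathbb E[\hat\psi(X)|Y{=}y]$. Apply (3) to each class, with noise level $r$, and average over the classes:

$$\Gamma:=\mathbb E(\hat\psi(X)-\mu_Y)^2\le4C_0L^2\operatorname{err}^*+O^*(r^a).$$

Choose $r$ so that the last term is at most $\min(\varepsilon/16,\pi_0/2400)$ and $3r^3\le\pi_0/48$. Condition (4) of the theorem then gives $\Gamma\le\pi_0/96$.

Since $\eta\ge3/4$ on $\{q\ge1-\pi_0/4\}$,

$$P(Y{=}1,\hat\psi=1)\ge\frac{3\pi_0}{16}-3r^3\ge\frac{\pi_0}6.$$

Thus $(1-\mu_1)^2\pi_0/6\le\Gamma$, which gives $\mu_1\ge3/4$. In the same way, $\mu_0\le1/4$. Every misclassified example therefore has $|\hat\psi(X)-\mu_Y|\ge1/4$. By Markov's inequality, the classification error is at most

$$16\,\Gamma\le64\,C_0L^2\operatorname{err}^*+\varepsilon.\qquad\square$$
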